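# Greedy Classification under Low Noise – Fast Rates, Adaptivity, and Query and Planted Clique Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized boosting converges faster when few inputs lie near the decision boundary, but the rates proved for it fall short of the minimax rates. We study this gap when the regression function lies in a scaled convex hull of a base class with covering exponent $V\ge2$, and Tsybakov's condition holds with exponent $\alpha$. We give a greedy algorithm with no tuning parameters and polynomially many weak learner calls. Up to logarithms, it attains the worst-case minimax rate for such classes whenever $\alpha(V-2)\le2(V+2)$. Under the planted clique hypothesis this threshold is exact: for every larger finite $\alpha$, no polynomial-time algorithm is minimax on a certain explicit base class. If the inputs also have dimension at most $V$ in the metric of the base class, the algorithm attains the exponent $(1+\alpha+V/2)/(2+\alpha+V)$ above the threshold, matching the hardness bound. For Barron's class on $[0,1]^d$, where $V=d$, we prove the matching lower bound unconditionally for learners that make polynomially many statistical queries. For these learners the minimax rate is out of reach already in dimension three, once $\alpha>10$.

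## 1. Introduction

A central aim of the theory of classification is to find procedures that are both statistically optimal and feasible to run. Greedy methods such as boosting are natural candidates, because they search a large nonparametric class by repeatedly solving a small problem. Mannor, Meir and Zhang (2003) analyzed one such method for regression functions in a scaled convex hull of a base class whose covering numbers grow like $\varepsilon^{-V}$. They proved an adaptive rate and showed that it is nearly minimax on the Fourier class of Barron (1993). They also obtained a faster rate when the conditional probability stays away from $1/2$, with no accompanying lower bound.

We ask how far a greedy method, or any efficient method, can exploit low noise. Let $\alpha\in[0,\infty)$ be the noise exponent of Tsybakov (2004), and put

$$p=\frac{2V}{V+2},\qquad e_*=\frac{1+\alpha}{2+\alpha+p},\qquad e_c=\frac{1+\alpha+V/2}{2+\alpha+V}.$$

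The existing analysis of regularized boosting gives an excess risk of order $m^{-e_0}$ from $m$ examples, where $e_0=\frac{1+\alpha}{2+\alpha}\cdot\frac{2}{2+p}$. With unlimited computation the optimal exponent is $e_*$, which is larger for every $\alpha>0$.

The number $e_c$ is the mediant of $e_*$ and $1/p=(V/2)/(V-p)$. Consequently

$$e_*\le e_c\le 1/p\quad\text{if }\ \alpha(V-2)\le2(V+2),\qquad 1/p<e_c<e_*\quad\text{otherwise}.\tag{1}$$

We call these the *subcritical* and *supercritical* cases. For $V\ge2$, and up to logarithmic factors, we prove the following.

1. One greedy algorithm, which is told none of the parameters, attains the exponent $\min(e_*,1/p)$ on every base class with covering exponent $V$ and an exact weak learner. This exceeds $e_0$ for all $\alpha>0$ and equals $e_*$ in the subcritical case. If the inputs have dimension at most $V$, the exponent is $\min(e_*,e_c)$ (Theorem 6).
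2. Under the planted clique hypothesis, there is a base class on which no polynomial-time learner has an exponent above $e_c$, even for inputs of dimension at most $V$ (Theorem 11).
3. On Barron's class in any fixed dimension $d\ge2$, the algorithm runs in polynomial time and attains $\min(e_*,e_c)$ with $V=d$. This is exactly the optimal exponent for learners that make polynomially many statistical queries (Theorem 10).

The third result concerns a classical smoothness class, so its computational gap does not come from a growing dimension. Table 1 gives an example.

| $\alpha$ | 0 | 1 | 4 | 10 |
|---|---|---|---|---|
| Earlier analysis, $e_0$ | 0.286 | 0.381 | 0.476 | 0.524 |
| This paper, $\min(e_*,e_c)$ | 0.286 | 0.444 | 0.667 | 0.778 |
| Minimax, $e_*$ | 0.286 | 0.444 | 0.667 | 0.815 |

Table 1: Exponents for Barron's class with $V=d=6$. The threshold is $\alpha=4$.

Section 2 gives definitions and discusses earlier work. Section 3 presents the algorithm, and Section 4 derives its rates and the minimax rates. Section 5 proves the computational lower bounds, and Section 6 lists what remains open.

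## 2. Background and Preliminary Results

Let $(X,Y)\sim P$ with $Y\in\{-1,+1\}$, and write $f^*(x)=\mathbf E[Y\mid X=x]$. A possibly randomized learner receives $m$ independent examples and a fresh input $X$, and returns a label $\hat y$. Its excess over the Bayes error $L^*$ is

$$\mathcal E_m=\mathbf P\{\hat y\ne Y\}-L^*=\mathbf E\big(|f^*(X)|\,I[\hat yf^*(X)<0]\big).$$

The noise condition is

$$\mathbf P\{|f^*(X)|\le t\}\le(C_0t)^\alpha\qquad\text{for all }t>0.\tag{2}$$

### 2.1 Capacity, Adaptivity and Efficiency

The base class $\mathcal H$ consists of functions with values in $[-1,1]$ and is closed under negation. Its convex hull is $\mathrm{CO}(\mathcal H)$, with pointwise closure $\overline{\mathrm{CO}}(\mathcal H)$. We identify a function with its vector of values on the points under consideration, and $\|\cdot\|$ is the unnormalized Euclidean norm. The *weak learner* $\mathrm{WL}(a)$ returns an $h\in\mathcal H$ maximizing $\langle a,h\rangle$. We assume that the maximum exists.

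**Assumption 1** *There are $A\ge1$ and $V\ge2$ such that, for every finitely supported probability measure $Q$ and every $0<\varepsilon\le1$, the class $\mathcal H$ is covered by at most $A\varepsilon^{-V}$ balls of radius $\varepsilon$ in $L_2(Q)$.*

This is the capacity assumption of Mannor et al. (2003). Some results also use its counterpart for the inputs. Let $d_{\mathcal H}(x,x')=\sup_h|h(x)-h(x')|$, which one weak learner call computes.

**Assumption 2** *For every $0<\varepsilon\le1$, a set of full $P_X$-measure is covered by at most $A\varepsilon^{-V}$ sets of $d_{\mathcal H}$-diameter at most $\varepsilon$.*

Let $\mathcal P(\mathcal H)$ be the set of distributions that satisfy (2) and whose regression function agrees almost surely with a member of $B\,\overline{\mathrm{CO}}(\mathcal H)$. Let $\mathcal P_{\rm reg}(\mathcal H)$ be the subset satisfying Assumption 2. We use three examples.

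* **Half-spaces** in $\mathbb R^d$ satisfy Assumption 1 with $V=2d$, by the packing lemma (Matoušek, 1999).
* **The decaying coordinates** $\mathcal H_V=\{x\mapsto\pm j^{-1/V}x_j:j\ge1\}$ act on finitely supported sequences with entries in $\{-1,0,1\}$. At most $2\varepsilon^{-V}$ members have supremum above $\varepsilon$, so Assumption 1 holds. Inputs are written out up to their last nonzero entry, and the weak learner takes polynomial time.
* **The trigonometric class** $\mathcal T_d$ on $[0,1]^d$, $d\ge2$, consists of $\pm\cos(\pi k^\top x)/(1+\|k\|_1)$ and $\pm\sin(\pi k^\top x)/(1+\|k\|_1)$ for $k\in\mathbb Z^d$. The same count gives Assumption 1 with $V=d$. Since $d_{\mathcal T_d}(x,x')\le\pi\|x-x'\|_\infty$, Assumption 2 holds for every marginal.

*Barron's class* consists of the real functions on $[0,1]^d$ of the form $c+\int(e^{i\omega^\top x}-1)F(d\omega)$ with $|c|+\int\|\omega\|_1|F|(d\omega)\le B$. Let $\mathcal P_{\rm Bar}$ be the set of distributions with such a regression function that satisfy (2).

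The parameters $A,V,B,\alpha,C_0$ are fixed as $m\to\infty$. Constants $C,c$ may depend on them, and $\lesssim$ additionally hides a power of $\log m$. A learner *attains the exponent* $e$ on a class if $\sup_P\mathcal E_m\lesssim m^{-e}$. All lower bounds assume that $A,B,C_0$ exceed a constant depending only on $V$.

Boosting reads labels through empirical averages. Because labels are binary, each such average is a known constant plus a linear form in the labels. This suggests a sample version of the statistical query model (Kearns, 1998; Feldman et al., 2017).

**Definition 1** *A* query learner *sees all inputs and may compute without limit, but it accesses labels only through adaptively chosen queries. A query is a multiset of pairs $(X_i,a_i)$, with distinct indices $i$ and $a_i\neq0$. Its value is $\sum_ia_iY_i$. An* answering rule *is a function of the query and its value that differs from the value by at most $\|a\|\log m$. The learner's risk is its risk under the worst answering rule.*

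The tolerance is $\log m$ times the natural bound $\|a\|$ on the standard deviation of the value. For unrestricted algorithms we use the following standard hypothesis.

**Planted clique hypothesis** *Fix $0<\epsilon<1/2$ and let $k=\lceil N^{1/2-\epsilon}\rceil$. Plant a clique on $2k+1$ random vertices of the random graph $G(2N+1,1/2)$. No randomized polynomial-time algorithm finds a clique of that size with probability at least $1/2$ for all large $N$.*

### 2.2 Two Technical Tools

Put $n=m+1$ and $\Lambda=\lceil\log_2n\rceil$. We take $m$ large, so that in particular $B\le\Lambda$. An event holds *with overwhelming probability* if it fails with probability smaller than every power of $1/n$. For an orthogonal projection $\Pi$, write $\Pi^\perp=I-\Pi$.

**Lemma 2** *Let Assumption 1 hold. Fix at most $n$ points, a vector $a$ and a projection $\Pi$. Let $\zeta$ have independent centered coordinates, each confined to an interval of length two. With overwhelming probability,*

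$$|\langle\zeta,a\rangle|\le\Lambda\|a\|,\qquad|\langle\zeta,\Pi^\perp h\rangle|\le\Lambda(\|\Pi^\perp h\|+1)\quad\text{for all }h\in\mathcal H.$$

**Proof** By Hoeffding's inequality, the first bound fails with probability at most $2e^{-\Lambda^2/2}$. Apply it to $\Pi^\perp h'$ for each $h'$ in a Euclidean $1/n$-net of $\mathcal H$ of size at most $An^{3V/2}$. Passing from $h'$ to $h$ costs at most $(\Lambda+2\sqrt n)/n\le\Lambda$. ∎

The second tool is a standard periodization; compare Siegel and Xu (2022).

**Lemma 3** *Every function in Barron's class is a series $\sum_{h\in\mathcal T_d}w_hh$ with $\sum|w_h|\le C_dB$.*

**Proof** Take a smooth $\chi$ that equals one on $[0,1]^d$ and is supported in $(-1/2,3/2)^d$. The Fourier coefficients of $\chi(x)(e^{i\omega^\top x}-1)$, for period two, are $2^{-d}(\hat\chi(\pi k-\omega)-\hat\chi(\pi k))$. Their absolute sum with weights $1+\|k\|_1$ is at most $C_d\|\omega\|_1$. For $\|\omega\|_1\ge1$ this follows from the rapid decay of $\hat\chi$, and for $\|\omega\|_1<1$ from that of its gradient. Integrate against $F$ and take real parts. ∎

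### 2.3 Related Results

Mannor et al. (2003) bound the squared $L_2$ error by $O(m^{-2/(2+p)})$. The comparison inequality of Bartlett et al. (2006) converts this into the exponent $e_0$. Blanchard et al. (2003) obtain rates of the same form for other convex losses.

Audibert and Tsybakov (2007) attain $e_*$ for classes with supremum-norm entropy of order $\varepsilon^{-p}$, by minimizing the training error over an exponentially large net. They anticipate that boosting should achieve their rates too. Our Theorem 8 adapts their argument and serves as a benchmark. Theorems 6, 10 and 11 address that expectation for efficient learners. Later work on Barron-type classes has studied approximation, entropy and estimation rates (Siegel and Xu, 2022, 2024; Ma and Yang, 2026).

The algorithm borrows several ideas:

* Its inner loop is the method of Frank and Wolfe (1956), a linearized form of the procedure of Mannor et al. (2003).
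* Fitting a subspace without constraint, and a convex set on its complement, is the projected nearest neighbor idea of L. Zhang (2013).
* Subspaces are built greedily in reduced basis methods (Binev et al., 2011).
* Trusting a prediction only at low leverage appears in selective sampling (Cesa-Bianchi et al., 2009), and refitting near the boundary appears in active learning (Balcan et al., 2007).
* Passing from sample points to a fresh point by symmetry follows Haussler et al. (1994).

Computational gaps are familiar in high dimension, for example in sparse principal components (Berthet and Rigollet, 2013) and noisy margin half-spaces (Diakonikolas et al., 2023). Our reduction uses the conversion of bits into Gaussians of Ma and Wu (2015) and Brennan et al. (2018). Our query bound uses a tensor moment argument as in Brennan et al. (2021). Its hard instances are Bohr sets, the usual substitutes for subgroups in additive combinatorics (e.g., Green and Sanders, 2008).

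## 3. A Localized Greedy Algorithm

A small mean squared error still allows a few large errors, and under (2) these can dominate the risk. We therefore construct a fit at a given resolution $\gamma$, for which only errors above $2\gamma$ are counted. We then apply it at finer and finer resolutions to the points whose labels are still in doubt.

### 3.1 Fitting at a Given Resolution

The routine is shown in Figure 1. Step 2(a) runs the weak learner on random labels to find the directions in which it can fit noise. These directions are fitted by ordinary least squares, which causes only small errors at points of low leverage. The greedy fit is left with a much smaller class.

> **Input:** an index set $T$ of at most $n$ inputs; responses $Z\in\mathbb R^T$; a resolution $\gamma\in(0,1]$.
>
> 1. Set $\ell=\lceil\Lambda^6/\gamma^2\rceil$. For each $i\in T$, if at least $\ell$ indices $i'\in T$ satisfy $d_{\mathcal H}(X_i,X_{i'})\le\gamma/\Lambda$, let $\hat f_i$ be the mean of their responses. Let $W$ be the set of remaining indices.
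> 2. While $W\neq\emptyset$, working in $\mathbb R^W$:
>    * (a) Set $U=\{0\}$ and $D=\lfloor|W|/(2\ell)\rfloor$. Let $\Pi$ denote the projection onto the current $U$. Repeat $D$ times: draw a vector $\zeta$ of independent random signs and enlarge $U$ by $\mathrm{WL}(\Pi^\perp\zeta)$.
>    * (b) Set $g=0$. For $t=0,\dots,16\Lambda^2n$, replace $g$ by $\frac{t}{t+2}g+\frac{2}{t+2}\Lambda\,\mathrm{WL}(\Pi^\perp(Z-g))$.
>    * (c) For each $i$ with $\Pi_{ii}\le1/\ell$, set $\hat f_i=(\Pi Z+\Pi^\perp g)_i$. Remove these indices from $W$.
>
> **Output:** $\hat f\in\mathbb R^T$.

Figure 1: The fitting routine.

Since $\operatorname{tr}\Pi\le D$, each pass removes at least half of $W$. There are therefore at most $\Lambda+1$ passes. Put

$$\theta=\tfrac12-\tfrac1V=1-\tfrac1p\in[0,\tfrac12).$$

**Lemma 4** *Let Assumption 1 hold, and let $\rho=\sup_h\|\Pi^\perp h\|$ at the end of step 2(a). With overwhelming probability, $\rho+1\lesssim\gamma^{-1}(\gamma^2|W|)^\theta$.*

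**Proof** As $1+D\ge|W|/(2\ell)$, it suffices to show $\rho+1\lesssim\sqrt{|W|}(1+D)^{-1/V}$. The right side is at least $1/\sqrt2$. If $D<\Lambda^2$, the claim follows from $\rho\le\sqrt{|W|}$.

Suppose $D\ge\Lambda^2$. Let $\Pi_t$ and $\rho_t\ge\rho$ be the projection and radius before draw $t$, and let $h_t$ be the selected hypothesis. Call the draw *good* if $\langle\zeta_t,\Pi_t^\perp h_t\rangle\ge\rho_t/2$.

Some $a=\Pi_t^\perp h$ has $\|a\|\ge\rho_t/\sqrt2$. Since $\mathbf E\langle\zeta,a\rangle^4\le3\|a\|^4$, the Paley–Zygmund inequality gives $|\langle\zeta_t,a\rangle|\ge\|a\|/\sqrt2$ with probability at least $1/12$. Each draw is thus good with conditional probability at least $1/12$. By Azuma's inequality, at least $D/24$ draws are good with overwhelming probability.

By Lemma 2, every good draw has $\|\Pi_t^\perp h_t\|\ge\rho/(2\Lambda)-1$. Hence $h_t$ is at least this far from all earlier selections. With $\varepsilon=(25A/D)^{1/V}$, the class is covered by $D/25$ Euclidean balls of radius $\varepsilon\sqrt{|W|}$. Two good selections share a ball, so $\rho/(2\Lambda)-1\le2\varepsilon\sqrt{|W|}$. ∎

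**Lemma 5** *Let Assumption 1 hold and fix the inputs. Let the $Z_i$ be independent, with $|Z_i|\le\Lambda$ and mean vector $f\in B\,\overline{\mathrm{CO}}(\mathcal H)$. Put $\delta_i=(|\hat f_i-f_i|-2\gamma)_+$. With overwhelming probability,*

$$\sum_{i\in T}\delta_i^2\lesssim\gamma^{-1}(\gamma^2|T|)^\theta.\tag{3}$$

*If the inputs lie in the sets of Assumption 2, then also*

$$\sum_{i\in T}\delta_i^2\lesssim\gamma^{-V/2}.\tag{4}$$

**Proof** Choose $\tilde f\in\Lambda\,\mathrm{CO}(\mathcal H)$ within $1/n$ of $f$ at every input. The routine reads $Z$ only through numbers $q(a)=\langle Z,a\rangle$, where $a$ is an averaging vector from step 1, a row of some $\Pi$, or a vector $\Pi^\perp h$. These vectors do not depend on $Z$. Apply Lemma 2 to $(Z-f)/\Lambda$. With overwhelming probability,

$$|q(a)-\langle\tilde f,a\rangle|\le\Lambda^3\|a\|\ \text{ for the first two kinds},\qquad|q(\Pi^\perp h)-\langle\tilde f,\Pi^\perp h\rangle|\le\lambda:=\Lambda^3(\rho+1).\tag{5}$$

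In fact these bounds hold with $2\Lambda^2$ in place of $\Lambda^3$. The rest of the proof uses only (5).

In step 1 we have $\|a\|\le\ell^{-1/2}$, so the noise contributes at most $\gamma$. The bias is at most $\Lambda\cdot\gamma/\Lambda$. Thus $|\hat f_i-\tilde f_i|\le2\gamma$.

Now consider a pass of step 2. For finitely supported weights $w_h\ge0$ of total mass $\Lambda$, write $g_w=\sum w_hh$ and

$$\Phi(w)=\|\Pi^\perp g_w\|^2-2\sum_hw_h\,q(\Pi^\perp h).$$

Step 2(b) is the Frank–Wolfe iteration for this convex function, with step $\eta_t=2/(t+2)$. Its suboptimality satisfies $\Delta_{t+1}\le(1-\eta_t)\Delta_t+4\eta_t^2\Lambda^2n$. Induction gives $\Delta_t\le16\Lambda^2n/(t+2)$ for $t\ge1$, so the final suboptimality is at most one.

By (5), $\Phi(w)$ differs from $\|\Pi^\perp(g_w-\tilde f)\|^2-\|\Pi^\perp\tilde f\|^2$ by at most $2\Lambda\lambda$. Comparing the output with a representation of $\tilde f$, we find that $r=\Pi^\perp(g-\tilde f)$ satisfies

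$$\|r\|^2\le4\Lambda\lambda+1\lesssim\gamma^{-1}(\gamma^2|W|)^\theta,$$

where the last step is Lemma 4.

An index removed in this pass has $\hat f_i-\tilde f_i=q(a)-\langle\tilde f,a\rangle+r_i$, where $a$ is row $i$ of $\Pi$. Since $\|a\|^2=\Pi_{ii}\le1/\ell$, we get $|\hat f_i-\tilde f_i|\le\gamma+|r_i|$ and hence $\delta_i\le|r_i|+1/n$. Summing over the passes proves (3).

Under Assumption 2, cover the inputs by $A(\Lambda/\gamma)^V$ sets of diameter $\gamma/\Lambda$. Each contains fewer than $\ell$ of the indices left by step 1. So $\gamma^2|W|\lesssim\gamma^{-V}$ in every pass, and (4) follows from $1+V\theta=V/2$. ∎

### 3.2 The Classifier

The classifier in Figure 2 treats the fresh input as a sample point whose label happens not to be revealed. A point is discarded once its label has been used, which keeps the noise fresh at each level. A prediction takes $O(m^2)$ weak learner calls and polynomially many arithmetic operations.

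> **Input:** $m$ examples and a fresh input $X_n$.
>
> 1. Put the $n$ inputs in random order, and let $T_1$ contain all of them.
> 2. For $j=1,\dots,\Lambda$, with $\gamma_j=2^{-j}$:
>    * (a) Draw independent bits $b_{ij}$ of mean $1/\Lambda$, except that $b_{nj}=0$ for the fresh input.
>    * (b) Run Figure 1 on $T_j$ with $Z_i=\Lambda b_{ij}Y_i$ and resolution $\gamma_j$.
>    * (c) Give the label $\operatorname{sgn}\hat f_i$ to each $i\in T_j$ with $|\hat f_i|>3\gamma_j$.
>    * (d) Set $T_{j+1}=\{i\in T_j:|\hat f_i|\le3\gamma_j,\ b_{ij}=0\}$.
> 3. Give the label $+1$ to all of $T_{\Lambda+1}$.
>
> **Output:** the label given to $X_n$.

Figure 2: The localized greedy classifier.

## 4. Rates of Convergence and Adaptivity

### 4.1 Rates for the Greedy Classifier

**Theorem 6** *Let Assumption 1 hold. The classifier of Figure 2, which uses none of $A,V,B,\alpha,C_0$, attains*

* *the exponent $\min(e_*,1/p)$ on $\mathcal P(\mathcal H)$;*
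* *the exponent $\min(e_*,e_c)$ on $\mathcal P_{\rm reg}(\mathcal H)$.*

*If (2) is replaced by $|f^*(X)|\ge\delta$ almost surely, for a fixed $\delta>0$, the two exponents are $1/p$ and $1$.*

In the last case, Corollary 16 of Mannor et al. (2003) gives the exponent $(V+2)/(2V+2)$, whereas $1/p=(V+2)/(2V)$.

**Proof** Consider the ideal experiment in which $X_n$ also has a label and random bits. Write $f_i=f^*(X_i)$. Charge index $i$ the amount $|f_i|$ if it is given a label of the wrong sign, and let $\mathcal L$ be the total charge. The real algorithm is this experiment conditioned on all bits of index $n$ being zero, an event of probability $(1-1/\Lambda)^\Lambda\ge1/4$. By exchangeability,

$$\mathcal E_m\le4\,\mathbf E\mathcal L/n.\tag{6}$$

Condition on the inputs and on the history before level $j$. No label in $T_j$ has been read. The responses at level $j$ are therefore independent with means $f_i$, and Lemma 5 applies.

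Call $i\in T_j$ *mishandled* at level $j$ if it is wrongly labeled there, or if it enters $T_{j+1}$ although $|f_i|>10\gamma_j$. In the first case $\delta_i\ge\gamma_j+|f_i|$. In the second, $\delta_i\ge|f_i|-5\gamma_j\ge|f_i|/2$. In both cases $\gamma_j|f_i|\le\delta_i^2$.

Let $M_j\le n$ be the sum of $|f_i|$ over the mishandled indices, and let $s_j=\gamma_j^2\,\mathbf E|T_j|$. By (3) and Jensen's inequality, there is a $\kappa$ with $1\le\kappa\lesssim1$ such that

$$\mathbf EM_j\le\kappa\gamma_j^{-2}s_j^\theta+1.\tag{7}$$

The added constant accounts for the failure event of Lemma 5.

Let $\nu(t)=\#\{i:|f_i|\le t\}$, so that $\mathbf E\nu(t)\le n(C_0t)^\alpha$. For every $j$ and every $j_*\le\Lambda$,

$$|T_{j+1}|\le\nu(10\gamma_j)+M_j/\gamma_j,\qquad\mathcal L\le\sum_{j\le j_*}M_j+10\gamma_{j_*}\nu(10\gamma_{j_*}).\tag{8}$$

The second inequality charges every point of $T_{j_*+1}$ in full. The algorithm therefore does not need to know $j_*$.

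Put $\gamma_*=(\kappa^p/n)^{1/(2+\alpha+p)}$, and let $j_*$ be the last level with $\gamma_{j_*}\ge\gamma_*$. For $j\le j_*$, the number $u_j=n\gamma_j^{2+\alpha}$ satisfies $u_j^{1-\theta}\ge\kappa/\gamma_j\ge1$. We claim that $s_j\le Ku_j$ for all $j\le j_*$, with a constant $K\ge1$. This holds for $j=1$ if $K\ge2^\alpha$. If it holds for $j$, then (7) and (8) give

$$s_{j+1}\le Cu_j+\kappa\gamma_j^{-1}(Ku_j)^\theta+1\le2^{2+\alpha}(C+\sqrt K+1)\,u_{j+1}.$$

For large $K$ this is at most $Ku_{j+1}$, which proves the claim. It follows that

$$\mathbf EM_j\lesssim\psi(\gamma_j)\quad(j\le j_*),\qquad\psi(\gamma)=n^\theta\gamma^{(2+\alpha)\theta-2}.$$

The last term in the bound for $\mathcal L$ has expectation at most $Cn\gamma_*^{1+\alpha}\lesssim n^{1-e_*}$.

The function $\psi$ is nonincreasing exactly in the subcritical case. There $\psi(\gamma_j)\le\psi(\gamma_*)\le n\gamma_*^{1+\alpha}$. In the supercritical case, $\psi(\gamma_j)\le\psi(1)=n^{1-1/p}$. Together with (6), this proves the first assertion.

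Under Assumption 2, inequality (4) also gives $\mathbf EM_j\lesssim\gamma_j^{-1-V/2}$. In the supercritical case this bound decreases in $\gamma_j$ while $\psi$ increases. They meet at $\gamma=n^{-1/(2+\alpha+V)}$, where both equal $n^{1-e_c}$. This proves the second assertion.

If $|f^*|\ge\delta$, take a fixed $j_*$ with $10\gamma_{j_*}<\delta$. Then (7) and (8) give $\mathbf E\mathcal L\lesssim n^\theta$, and under Assumption 2 inequality (4) gives $\mathbf E\mathcal L\lesssim1$. ∎

### 4.2 Minimax Rates

All our lower bounds use distributions of one shape. Take points $x_1,\dots,x_N$, an anchor $x_0$, a level $\gamma\le1/4$, and a vector $v$ with $\gamma/4\le|v_i|\le\gamma$. Let $P_v$ put mass $\gamma^\alpha/N$ on each $x_i$ and the remaining mass on $x_0$, with $f^*(x_i)=v_i$ and $f^*(x_0)=1/2$. Then (2) holds with $C_0=4$.

For a function $v(u)=\sum_\omega\hat v(\omega)e^{2\pi i\omega^\top u/R}$ on $\mathbb Z_R^d$, write $\|v\|_{\mathcal A}=\sum_\omega|\hat v(\omega)|$.

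**Lemma 7** *(a) Let $N=R^d$. There are points, indexed by $\mathbb Z_R^d$ and independent of $v$, such that $P_v\in\mathcal P_{\rm Bar}$ whenever $\|v\|_{\mathcal A}\le N^{-1/d}$.*

*(b) Let $G$ be an $N\times N$ sign matrix, $N\ge2$. There are points, determined by $G$, such that $P_v\in\mathcal P_{\rm reg}(\mathcal H_V)$ whenever $v=c\mathbf 1+Gz$ with $|c|+\|z\|_1\le2N^{-1/V}$.*

**Proof** (a) Represent $u$ and $\omega$ in $\{0,\dots,R-1\}^d$. Use the points $u/(2R)$ and the anchor $(1,\dots,1)$. The function $\operatorname{Re}\sum\hat v(\omega)e^{4\pi i\omega^\top x}$ interpolates $v$ and lies in Barron's class with $B=1+4\pi d$. Correct its value at the anchor by a bounded multiple of a fixed smooth bump that vanishes on $[0,1/2]^d$.

(b) Let $x_0$ be the first unit vector. Let $x_i$ have second coordinate one, row $i$ of $G$ in coordinates $N+1,\dots,2N$, and zeros elsewhere. The required linear function has total weight at most $1/2+(2N)^{1/V}(|c|+\|z\|_1)\le4$. The points $x_1,\dots,x_N$ have diameter at most $2N^{-1/V}$, so Assumption 2 holds with $A=2^{V+1}$. ∎

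**Theorem 8** *Under Assumption 1, some learner, not necessarily efficient, attains the exponent $e_*$ on $\mathcal P(\mathcal H)$. Conversely, every learner has $\sup_P\mathcal E_m\ge cm^{-e_*}$ on each of the following: $\mathcal P_{\rm reg}(\mathcal H_V)$; $\mathcal P_{\rm Bar}$, with $V=d$; and $\mathcal P(\mathcal H)$ for half-spaces in $\mathbb R^d$, with $V=2d$.*

**Proof** The upper bound is proved in Appendix A. For the lower bound, let $\gamma=cN^{-1/p}$ with a small $c$. We check that $P_v$ belongs to the class for every $v\in\{\pm\gamma\}^N$.

For Barron's class, Parseval's identity gives $\|v\|_{\mathcal A}\le\gamma\sqrt N\le N^{-1/d}$. For $\mathcal H_V$, take $N$ a power of two, a Hadamard matrix $G$, and $z=G^\top v/N$, so that $\|z\|_1\le\gamma\sqrt N$.

For half-spaces, Alon et al. (2023) give $N$ points on which $\max_h\langle a,h\rangle\ge c_dN^{-(d+1)/(2d)}\|a\|_1$ for all $a$. By separation, the convex hull contains $[-\gamma,\gamma]^N$ on these points. Put the anchor outside their convex hull, and set its value using the indicator of a separating half-space.

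Choose the smallest permitted $N$ with $m\gamma^{2+\alpha}\le N$. Then $\gamma\asymp m^{-1/(2+\alpha+p)}$. Flipping one sign of $v$ changes the law of the sample by a bounded Kullback–Leibler divergence. Assouad's lemma now gives an average excess risk of at least $c\gamma^{1+\alpha}$. ∎

In particular, the greedy classifier is minimax up to logarithms on the hull of half-spaces whenever $\alpha(d-1)\le2(d+1)$. This covers all $\alpha\le2$ in every dimension.

## 5. Computational Lower Bounds

Both lower bounds hide about $\sqrt N$ positive points among $N$ negative ones. Given $e>e_c$, we use

$$\gamma=N^{-1/V-\epsilon},\qquad cN^{1-3\epsilon}\gamma^{-2-\alpha}\le m\le N^{1-3\epsilon}\gamma^{-2-\alpha}.\tag{9}$$

At $\epsilon=0$ these relations give $m^{-e_c}\asymp\gamma^{1+\alpha}N^{-1/2}$. We can therefore fix $0<\epsilon<1/(3V)$ so small that

$$m^{-e}=o(\gamma^{1+\alpha}N^{-1/2-\epsilon}).\tag{10}$$

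Each point $x_1,\dots,x_N$ has expected multiplicity at most $N^{-3\epsilon}\gamma^{-2}$ in the sample, and this bound is a positive power of $N$. By Chernoff's bound, with overwhelming probability

$$\text{each of }x_1,\dots,x_N\text{ occurs at most }2N^{-3\epsilon}\gamma^{-2}\text{ times.}\tag{11}$$

### 5.1 Query Learners – the Case of Barron's Class

We need random sparse sets that have a small Fourier norm and rarely correlate with any fixed query. Subgroups have a small Fourier norm, but in fixed dimension there are only polynomially many of them. Bohr sets of large constant rank provide enough candidates.

**Lemma 9** *Fix an even integer $t\ge2$. For large primes $R$ and $N=R^d$, there is a random set $S\subseteq\mathbb Z_R^d$ with the following properties, where constants depend on $t$ and $d$.*

1. *Every point belongs to $S$ with the same probability $\pi_0\in[cN^{-1/2},1/2]$.*
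2. *$\|\mathbf 1_S\|_{\mathcal A}\le(\log N)^C$.*
3. *$\mathbf E\langle\phi,\mathbf 1_S\rangle^t\le CN\|\phi\|^t$ for every $\phi\in\mathbb R^N$.*

**Proof** Let $r=\max(t^2,d)$, $q=\lfloor N^{1/(2r)}\rfloor\le\sqrt R$ and $I=\{0,\dots,\lfloor R/(2q)\rfloor\}\subset\mathbb Z_R$. Draw $\omega_j\in\mathbb Z_R^d$ and $\varphi_j\in\mathbb Z_R$ independently and uniformly, and set

$$S=\{u:\ \omega_j^\top u+\varphi_j\in I\text{ for }j=1,\dots,r\}.$$

Then $\pi_0=(|I|/R)^r\in[(2q)^{-r},q^{-r}]$, which gives the first property. The norm $\|\cdot\|_{\mathcal A}$ is submultiplicative and does not increase under composition with an affine map. The Dirichlet kernel bound $\|\mathbf 1_I\|_{\mathcal A}\le C\log R$ therefore gives the second.

Let $S'$ be an independent copy, with frequencies $\omega_{r+1},\dots,\omega_{2r}$. By the Cauchy–Schwarz inequality,

$$\mathbf E\langle\phi,\mathbf 1_S\rangle^t=\langle\phi^{\otimes t},\mathbf E\mathbf 1_S^{\otimes t}\rangle\le\|\phi\|^t\big(\mathbf E|S\cap S'|^t\big)^{1/2}.\tag{12}$$

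Consider the normalized Fejér kernel $F(z)=|q^{-1}\sum_{k=0}^{q-1}e^{2\pi ikz}|^2$. It is at least $1/3$ for $|z|\le1/(2q)$. Its Fourier coefficients lie in $[0,1/q]$ and vanish for $|k|\ge q$. If $u$ is a difference of two elements of $S\cap S'$, then every $\omega_j^\top u/R$ is within $1/(2q)$ of an integer. Hence

$$|S\cap S'|\le9^r\sum_u\prod_{j=1}^{2r}F(\omega_j^\top u/R)\le9^rNq^{-2r}M\le CM,$$

where $M$ counts the integer vectors $k\in(-q,q)^{2r}$ with $\sum_jk_j\omega_j=0$ in $\mathbb Z_R^d$.

Expand $M^t$ as a sum over $t$-tuples of vectors from this box. A tuple of rank $s$ over the field $\mathbb Z_R$ satisfies all its equations with probability $N^{-s}$. To count such tuples, first choose the positions and values of a basis, in at most $2^t(2q)^{2rs}\le CN^s$ ways. A vector in the span is determined by $s$ of its coordinates, so each remaining vector has at most $(2q)^s$ possibilities. Thus $\mathbf EM^t\le C(2q)^{t^2}\le C\sqrt N$, and (12) gives the third property. ∎

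**Theorem 10** *Fix $d\ge2$ and $0\le\alpha<\infty$, and put $V=d$.*

*(a) With a truncation of $\mathcal T_d$ as base class, Figure 2 runs in polynomial time and attains the exponent $\min(e_*,e_c)$ on $\mathcal P_{\rm Bar}$. It does so also as a query learner with polynomially many queries.*

*(b) Let $e>\min(e_*,e_c)$ and $K>0$. For all large $m$, every query learner making at most $m^K$ queries has $\sup_{P\in\mathcal P_{\rm Bar}}\mathcal E_m\ge m^{-e}$.*

**Proof** (a) Keep the frequencies with $\|k\|_1\le n^2$. The weak learner is then a search through $O(n^{2d})$ functions, and both assumptions hold with constants independent of $m$. By Lemma 3, $f^*$ is within $C_dB/n^2\le1/n$ of $\Lambda$ times the truncated hull. This is all that the proof of Lemma 5 requires of $f^*$, so the bound of Theorem 6 holds.

Each number $q(a)$ in that proof is the value of a query of norm at most $\Lambda\|a\|$. An answering rule changes it by at most $\Lambda^2\|a\|$, so (5) remains true. The answers depend only on the revealed examples and their weights. The independence and exchangeability used for Theorem 6 are therefore preserved.

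(b) Exact answers are allowed, so Theorem 8 covers $e>e_*$. Let $e>e_c$. By Bertrand's postulate, we can choose a prime $R$ such that $N=R^d$ satisfies (9). Fix an even $t$, independent of $m$, with $m^KN^{1-\epsilon t}=o(1/N)$. Draw $S$ from Lemma 9 and set $v=\gamma(\mathbf 1_S-\frac12\mathbf 1)$. For large $N$ we have $\|v\|_{\mathcal A}\le N^{-1/d}$, so $P_v\in\mathcal P_{\rm Bar}$. The marginal of $P_v$ does not depend on $S$.

Let $f_0$ be the regression function for $S=\emptyset$. Use the rule that answers $\sum a_if_0(X_i)$ whenever this is within the tolerance, and otherwise answers exactly. Compare the actual run with the *null run*, in which every answer is $\sum a_if_0(X_i)$. Given the inputs and the learner's coins, the null run is independent of $S$ and of the labels.

Take a query $a$ of the null run, and let $\phi(u)$ be the sum of its weights at the point $x_u$. Under (11), the Cauchy–Schwarz inequality gives $\gamma\|\phi\|\le N^{-\epsilon}\|a\|$. The value of the query differs from its null answer by

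$$\sum_ia_i(Y_i-f^*(X_i))+\gamma\langle\phi,\mathbf 1_S\rangle.$$

By Hoeffding's inequality, the first term has magnitude at most $(\log m-1)\|a\|$ with overwhelming probability. By Lemma 9 and Markov's inequality, the second has magnitude above $\|a\|$ with probability at most $CN^{1-\epsilon t}$. A union bound shows that, for any fixed fresh input, the two runs coincide except with probability $o(1/N)$.

At a grid point, the null run's prediction is independent of $S$. It therefore has the wrong sign with probability at least $\pi_0$. The excess risk, averaged over $S$, is at least

$$\tfrac12\gamma^{1+\alpha}(\pi_0-1/N)\ge c\gamma^{1+\alpha}N^{-1/2}.$$

By (10), this exceeds $m^{-e}$ for large $m$. ∎

At $\alpha=0$ the exponent is $(d+2)/(4d+4)$, which matches the lower bound of Yang (1999). Mannor et al. (2003) obtain $(d+2)/(4d+6)$ with sigmoids. At this value of $\alpha$, the gain comes only from the change of base class.

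### 5.2 Polynomial-Time Learners

**Theorem 11** *Assume the planted clique hypothesis, and fix $V\ge2$ and $0\le\alpha<\infty$. No randomized polynomial-time learner attains an exponent larger than $e_c$ on $\mathcal P_{\rm reg}(\mathcal H_V)$.*

**Proof** Otherwise, for some $e>e_c$, a polynomial-time learner has $\sup_P\mathcal E_m\le m^{-e}$ for all large $m$. Choose $\epsilon,\gamma,m$ as in (9) and (10), and put $k=\lceil N^{1/2-\epsilon}\rceil$. We use the learner to find a planted clique.

*The matrix.* Split the $2N+1$ vertices at random into $N$ rows, $N$ columns and one extra vertex. With probability at least $1/(2N+1)$, the clique consists of the extra vertex, a set $S$ of $k$ rows and a set $J$ of $k$ columns. We try $N^2$ independent splits and check each output, so it suffices to analyze the first split of this kind.

Let $G$ be the signed adjacency matrix between rows and columns. Its entries are $+1$ on $S\times J$ and are independent random signs elsewhere. With probability $1-o(1)$,

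$$\|G\|_{\rm op}\le C\sqrt N,\qquad|(G\mathbf 1_J)_i|\le k/4\ \ (i\notin S),\qquad|(G^\top\mathbf 1_S)_j|\le k/4\ \ (j\notin J).\tag{13}$$

The first is the standard bound for random sign matrices, since planting changes the norm by at most $2k$. The others follow from Hoeffding's inequality. Condition on $G,S,J$ satisfying (13), and set

$$v=\gamma\big(k^{-1}G\mathbf 1_J-\tfrac12\mathbf 1\big).$$

By Lemma 7(b), $P_v\in\mathcal P_{\rm reg}(\mathcal H_V)$. Moreover, $v_i>0$ exactly when $i\in S$.

*The labels.* We must sample from $P_v$ without knowing $J$. The signed adjacencies $\sigma_j$ between the extra vertex and the columns equal $+1$ on $J$ and are independent random signs elsewhere.

Put $\tau=\log N$ and $\mu=1/(2\tau)$. Let $Q_+$ be $\mathcal N(\mu,1)$ conditioned on $(-\infty,\tau]$. For large $N$ its density is at most twice the standard normal density, so $Q_-=2\mathcal N(0,1)-Q_+$ is a probability measure. Draw $\xi_j\sim Q_{\sigma_j}$ independently, by rejection sampling. The law of $\xi$ is within $o(1)$ of $\mathcal N(\mu\mathbf 1_J,I)$ in total variation, and we analyze the latter.

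Draw $m$ inputs from the known marginal, and label the copies of the anchor directly. Let $\tilde G$ list the rows of $G$ belonging to the other inputs, with repetitions. Put $a=4\tau^2\gamma/k$. By (11) and (13),

$$a^2\|\tilde G\|_{\rm op}^2\le C\tau^4\gamma^2k^{-2}\cdot N^{1-3\epsilon}\gamma^{-2}\le C\tau^4N^{-\epsilon}<1.$$

With an independent standard Gaussian vector $\zeta$, form

$$w=a\tilde G\xi+(I-a^2\tilde G\tilde G^\top)^{1/2}\zeta\ \sim\ \mathcal N(2\tau\gamma k^{-1}\tilde G\mathbf 1_J,\ I).$$

The coordinates of $w$ are independent, and their means are at most one in magnitude. Clip them to $[-\tau,\tau]$, obtaining $\bar w$, and draw independent signs $Y_i$ with conditional means $\bar w_i/(2\tau)-\gamma/2$.

Clipping changes each mean by less than any power of $1/N$. The resulting sample is therefore within $o(1)$ of $P_v^m$ in total variation. Carrying out the arithmetic with polynomially many bits preserves this.

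*The clique.* Run the learner with each of $x_1,\dots,x_N$ as the fresh input, and let $\hat S$ be the set of rows labeled $+1$. A mistaken row contributes at least $\gamma^{1+\alpha}/(4N)$ to the excess risk. Under $P_v^m$, relation (10) gives

$$\mathbf E|\hat S\triangle S|\le4N\gamma^{-1-\alpha}m^{-e}=o(k).$$

Hence $|\hat S\triangle S|\le k/10$ with probability $1-o(1)$, also for the simulated sample. By (13), the sum of a column over $\hat S$ is then at least $0.9k$ on $J$ and at most $0.35k$ off $J$. Thresholding recovers $J$, and $S$ is the set of rows adjacent to all of $J$. This contradicts the hypothesis. ∎

**Corollary 12** *Assume the planted clique hypothesis, and fix $V\ge2$ and $0\le\alpha<\infty$. The optimal polynomial-time exponent on $\mathcal P_{\rm reg}(\mathcal H_V)$ is $\min(e_*,e_c)$. The exponent $e_*$ is attainable in polynomial time on $\mathcal P(\mathcal H)$, for every $\mathcal H$ that satisfies Assumption 1 and has a polynomial-time weak learner, if and only if $\alpha(V-2)\le2(V+2)$.*

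**Proof** Combine (1) with Theorems 6, 8 and 11. ∎

## 6. Discussion

Greedy fitting can exploit low noise fully, and adaptively, until the minimax exponent reaches $1/2+1/V$. Beyond that point it still benefits from lower noise if the inputs have dimension at most $V$. In the two computational models studied here, however, efficient learners cannot keep up with the minimax rate.

Three questions remain open. First, without Assumption 2 we only locate the worst-case supercritical exponent between $1/p$ and $e_c$. For half-spaces, Theorem 10 gives partial information, because their scaled hull contains Barron's class (Barron, 1993). For example, query learners cannot be minimax on that hull when $d=4$ and $\alpha>12$.

Second, the lower bound for Barron's class applies to query learners only. We know of no reduction that extends it to all polynomial-time algorithms.

Third, our classifier is refitted for each fresh input, and its analysis needs the regression function itself to lie in the scaled hull. It would be useful to obtain the same rates from a single stored ensemble, and under a logistic link.

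## Appendix A

**Proof of the upper bound in Theorem 8.** Under Assumption 1, the class $B\,\overline{\mathrm{CO}}(\mathcal H)$ has $L_2(Q)$ entropy at most $C\varepsilon^{-p}$ for every finitely supported $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). A set of $k$ points shattered at scale $\gamma$ yields $e^{ck}$ functions that are $c\gamma$-separated under the uniform measure on that set. So the fat-shattering dimension at scale $\gamma$ is at most $C\gamma^{-p}$.

By Alon et al. (1997), the supremum-norm entropy at scale $\gamma$ on $n$ points is at most $C\log^2(n/\gamma)$ times one plus the fat-shattering dimension at scale $c\gamma$. Take $\gamma=n^{-1/(2+\alpha+p)}$. Let $\mathcal Y$ be the set of sign vectors of such a $\gamma$-cover on the $n$ randomly ordered inputs. Then $E:=\log|\mathcal Y|+\log n\lesssim\gamma^{-p}$.

Set $Z_i=2b_iY_i$ with fair bits $b_i$, the bit of the fresh input being zero. Predict with the $\hat y\in\mathcal Y$ that maximizes $\langle y,Z\rangle$. Write $\mathcal L(y)=\frac12\sum_i(|f_i|-y_if_i)$. As in (6), $\mathcal E_m\le2\,\mathbf E\mathcal L(\hat y)/n$, where the expectation refers to the experiment in which all bits are random.

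Some $y^0\in\mathcal Y$, independent of $Z$, is correct wherever $|f_i|>\gamma$. Thus $\mathcal L(y^0)\le\gamma\nu(\gamma)$, and the Hamming distance $k$ between $\hat y$ and $y^0$ is at most $\nu(\gamma)+\mathcal L(\hat y)/\gamma$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,

$$\mathcal L(\hat y)-\mathcal L(y^0)\le\tfrac12\langle\hat y-y^0,Z-f\rangle\le C\sqrt{kE}\le\gamma k/2+C'E/\gamma.$$

Rearranging gives $\mathcal L(\hat y)\le3\gamma\nu(\gamma)+2C'E/\gamma$. Hence $\mathbf E\mathcal L(\hat y)\lesssim n\gamma^{1+\alpha}+\gamma^{-1-p}\lesssim n^{1-e_*}$. ∎
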